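# Classification of proposal distributions for subset simulation in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subset simulation generates its conditional samples by the modified Metropolis algorithm, which perturbs every uncertain parameter using a one-dimensional proposal distribution. The type of this distribution is widely held to be unimportant. This paper determines exactly when it matters, up to a fixed power in the number of samples. The parameters are assumed independent with unimodal densities. The proposal densities are symmetric, unimodal and bounded, with a finite moment of order greater than two. The dimension and the failure region are arbitrary. Efficiency is measured by the length of a stationary chain needed to estimate a conditional failure probability. It is proved that one type matches another on every problem, up to a power that does not depend on the problem, if and only if its tail is at least as heavy on a logarithmic scale, up to constants. Student proposals with more than two degrees of freedom therefore match all other types. In contrast, optimally tuned uniform proposals need exponentially many samples on some problems for which Student proposals need polynomially many. The proof rests on a dimension-free inequality between product Markov kernels. For log-concave parameters, a concave Lipschitz performance function and levels fixed in advance, every type is also shown, with a suitable spread, to have a cost independent of the dimension and polylogarithmic in the failure probability at a slightly higher threshold.

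*Keywords:* Subset simulation; Modified Metropolis algorithm; Proposal distribution; Reliability; Hypercontractivity; Comparison of Markov chains

## 1. Introduction

A central task in reliability analysis is to evaluate

$$P_F=\int I_F(\theta)\,q(\theta)\,d\theta ,\qquad q(\theta)=\prod_{j=1}^n q_j(\theta_j), \tag{1}$$

when the failure region $F\subset\mathbb R^n$ has small probability and $n$ is large. Subset simulation, due to Au and Beck [1], introduces nested regions $\mathbb R^n=F_0\supset F_1\supset\dots\supset F_m=F$ and estimates each factor in

$$P_F=\prod_{i=1}^m P_i,\qquad P_i=P(F_i\mid F_{i-1}), \tag{2}$$

by Markov chain simulation. The chain used in [1] is the modified Metropolis algorithm. It makes a separate Metropolis step in each of the $n$ components and then accepts or rejects the whole vector after one system analysis.

The user must choose the one-dimensional proposal probability density functions (PDFs). Au and Beck reported from simulations that their spread is important and their type is not. They used uniform proposals and left the choice for further study. Later work has treated the spread [2] and compared samplers numerically [3]. Au and Patelli [4] showed that the type disappears in a limit where each Gaussian parameter is split into infinitely many hidden variables. Dimension-independent spectral gaps are known for particular samplers under regularity assumptions on the target [5,6]. To my knowledge, no result compares two types on a general failure region, uniformly in $n$.

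The classical comparison of Peskun [7] does not do this. Transition probabilities that agree within a factor $C$ in each component agree only within $C^n$ overall. In high dimensions, the candidate states generated by two different types can be almost mutually singular.

This paper gives a complete comparison up to a fixed power, for unimodal parameters and the class of proposals defined in Section 2. The type matters through its tail and through nothing else (Theorem 1). No smoothness, convexity or connectedness of the failure region is required, and the chains need not be ergodic. Theorem 2 then establishes a dimension-free cost for a class of convex problems, for every type.

The main tool is Proposition 1, which bounds the flow between two arbitrary sets under one product kernel by a power of the flow under another. Its closest relatives are reverse hypercontractivity [8], which compares a product kernel with independent sampling, and the inequality of Sağlam [9], which compares different numbers of steps of one kernel. The proof uses Bonami's inequality [10], the device of splitting a correlated product space into small pieces (see, e.g., [11]), and analytic interpolation in the manner of Stein [12].

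## 2. Basic idea of the classification

### 2.1. Modified Metropolis algorithm

Each $q_j$ is assumed *unimodal*, that is, nondecreasing up to some point and nonincreasing after it. A *type* is a bounded nonincreasing PDF $a$ on $(0,\infty)$ with a finite moment of some order greater than two. Given spreads $s=(s_1,\dots,s_n)$ and a region $F$ with $P(F)>0$, one step from $\theta\in F$ is as follows.

1. For each $j$ independently, propose $\xi_j=\theta_j\pm s_jZ_j$, with a fair sign and $Z_j\sim a$. Keep $\xi_j$ with probability $\min\{1,q_j(\xi_j)/q_j(\theta_j)\}$, and keep $\theta_j$ otherwise. The result is the *candidate state*.
2. Move to the candidate state if it lies in $F$. Otherwise stay at $\theta$.

Step 1 defines a self-adjoint operator $M_a$ on $L^2(q)$, which is a tensor product over the components. The two steps together define a self-adjoint operator $\Pi_a$ on $L^2(\pi)$, where $\pi=q(\cdot\mid F)$.

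A *problem* consists of $n$, $q$ and measurable regions $F'\subset F$, which play the roles of $F_i\subset F_{i-1}$. For a chain $\theta^{(1)},\theta^{(2)},\dots$ started from $\pi$, let

$$V_a(T;s)=\operatorname{Var}\Big[\frac1T\sum_{k=1}^T I_{F'}(\theta^{(k)})\Big]. \tag{3}$$

This is the variance of the conditional probability estimator studied in [1], for one chain. Let $N_a(\varepsilon)$ be the least $T$ for which *some* choice of spreads gives $V_a(T;s)\le\varepsilon$, or $\infty$ if there is none.

### 2.2. Main result

**Theorem 1.** *For two types $a$ and $b$, the following statements are equivalent. All constants depend only on $a$ and $b$.*

*(i) There is $C\ge1$ such that*
$$b(z)\le C\,a(z/C)^{1/C}\qquad\text{for all } z>0. \tag{4}$$

*(ii) There are $\lambda>0$ and $K\ge1$ such that, for every problem, all spreads $s$, all $T\ge1$ and all $\varepsilon\in(0,1)$,*
$$V_a(T';\lambda s)\le V_b(T;s)+\varepsilon\qquad\text{whenever } T'\ge (T/\varepsilon)^K. \tag{5}$$

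*(iii) There are $C$ and $K$ such that $N_a(0.02)\le (C\,N_b(0.01))^K$ for every problem with standard Gaussian parameters.*

Say that $a$ *matches* $b$ when these statements hold. Eq. (4) has three immediate consequences.

- Every type matches every type of bounded support. In particular, all such types match each other.
- The uniform, Gaussian, Laplace and Student types form a strictly increasing sequence.
- A Student type with more than two degrees of freedom matches *every* type, since every type satisfies $b(z)\le C(1+z)^{-3}$.

The implication (ii) ⇒ (iii) is immediate. Sections 3 and 4 prove (i) ⇒ (ii), and Section 5 proves (iii) ⇒ (i).

The idea is to join $a$ to $b$ by a holomorphic family of complex proposal densities. The flow between two sets is then a holomorphic function, bounded independently of $n$. Near $a$, a change of proposal can be realized by rearranging mass on $2\times2$ rectangles, and hypercontractivity shows that a small flow stays small. Analytic continuation carries this smallness to $b$.

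Below, $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the types.

## 3. Comparison of candidate states

**Proposition 1.** *Let $a,b$ be types with $b\le C a^{\vartheta}$ for some $\vartheta\in(0,1]$. There is $\omega\in(0,1]$, depending only on $a$ and $b$, with the following property. For every $n$, all unimodal $q_j$, any spreads (the same for both types), and all $f,g\ge0$ of norm at most one in $L^2(q)$,*

$$\langle f,M_b\,g\rangle\le\langle f,M_a\,g\rangle^{\omega}. \tag{6}$$

By rescaling each component, we may take all spreads equal to one. Fix $\ell>0$ with $a(2\ell)>0$ and $b(2\ell)>0$.

### 3.1. Rectangles

A *rectangle* is a quadruple $r=(x_+,x_-,x'_+,x'_-)$. It carries the two measures

$$U_r=\tfrac14\sum_{\sigma,\sigma'=\pm1}\delta_{(x_\sigma,x'_{\sigma'})},\qquad W_r=\tfrac14\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\,\delta_{(x_\sigma,x'_{\sigma'})}.$$

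For a complex measure $D$ and a positive measure $H$ on pairs, write $D\prec H$ if

$$D=\int\rho\,W_r\,d\nu,\qquad \int U_r\,d\nu\le H$$

for some positive measure $\nu$ on pairs $(r,\rho)$ with $\rho\in\mathbb C$, $|\rho|\le1$. This relation is preserved by sums and integrals, with absolute values of the coefficients taken on the right.

**Lemma 1.** *Let $J_j$ be a probability measure with both marginals $q_j$, and let $D_j\prec J_j/2$. For $f,g$ as in Proposition 1,*

$$\Big|\int f(x)g(x')\,d\bigotimes_j(J_j+D_j)\Big|\le\Big(\int f(x)g(x')\,d\bigotimes_jJ_j\Big)^{1/3}.$$

**Proof.** Double $\nu$, halve $\rho$, and represent the rest of $J_j$ by degenerate rectangles ($x_+=x_-$, $x'_+=x'_-$) with $\rho=0$. This gives a random pair $(r_j,\rho_j)$ with $|\rho_j|\le\frac12$ such that $J_j=E\,U_{r_j}$ and $D_j=E\,\rho_jW_{r_j}$. Take these pairs independent over $j$.

Given the rectangles, $f$ and $g$ restrict to functions $f_r$ and $g_r$ on the cube $\{\pm1\}^n$, with its uniform measure. In terms of their Fourier–Walsh coefficients, the integral on the left is

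$$E\sum_{S\subset\{1,\dots,n\}}\Big(\prod_{j\in S}\rho_j\Big)\hat f_r(S)\hat g_r(S).$$

Bonami's inequality [10] states that $\sum_S2^{-|S|}|\hat u(S)|^2\le\|u\|_{3/2}^2$. By the Cauchy–Schwarz and Hölder inequalities, the sum above has modulus at most

$$\|f_r\|_{3/2}\|g_r\|_{3/2}\le\big(\|f_r\|_1\|g_r\|_1\big)^{1/3}\big(\|f_r\|_2^2\big)^{1/3}\big(\|g_r\|_2^2\big)^{1/3}.$$

Take expectations and use Hölder's inequality again. The three brackets have expectations $\int fg\,d\bigotimes J_j$, $\|f\|^2$ and $\|g\|^2$. □

### 3.2. Changing the step length

In Sections 3.2 and 3.3, $q$ is the PDF of a single component. Let $J_z$ be the stationary joint law of one Metropolis step with proposal $x\pm z$, and let $M_z$ be its operator. For integrable complex $p$ on $(0,\infty)$, put

$$J[p]=\int p(z)J_z\,dz,\qquad M[p]=\int p(z)M_z\,dz.$$

Given $h>0$, call $x$ *inside* if $q(x)>h$. For distinct points $x,x'$, define a measure $e_h(x,x')$ as follows. It is $\frac12(\delta_{(x,x')}+\delta_{(x',x)})$ if both points are inside, $\frac12\delta_{(y,y)}$ if exactly one point $y$ of the two is inside, and zero otherwise. Then

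$$J_z=\int_0^\infty\!\!\int_{\mathbb R}e_h(x,x+z)\,dx\,dh. \tag{7}$$

**Lemma 2.** *There is $\varepsilon_1>0$, independent of $q$, such that $J[d]\prec J[a]/2$ for every complex $d$ with $\int d=0$ and $|d|\le\varepsilon_1a$.*

**Proof.** Take distinct points $x_1,\dots,x_4$ and write $e_{ik}=e_h(x_i,x_k)$. We claim that

$$\Delta:=e_{12}+e_{34}-e_{13}-e_{24}\prec4H,\qquad H:=\sum_{i<k}e_{ik}. \tag{8}$$

View these measures as matrices indexed by the inside points. The matrix $\Delta$ has zero row and column sums, and its entries have modulus at most $\frac12$. Every off-diagonal entry of $H$ equals $\frac12$.

If all four points are inside, then $\Delta$ is the sum of $\frac12(\delta_{x_1}-\delta_{x_4})\otimes(\delta_{x_2}-\delta_{x_3})$ and its transpose. These two rectangles avoid the diagonal, so $\Delta\prec H$.

If no point is inside, there is nothing to prove. In the remaining cases the diagonal entries of $H$ are also at least $\frac12$. Fixing an inside point $o$, we have

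$$\Delta=\sum_{x,x'\ne o}\Delta(x,x')\,(\delta_x-\delta_o)\otimes(\delta_{x'}-\delta_o).$$

This is a sum of at most four measures $W_r$, with coefficients of modulus at most $2$. Eq. (8) follows.

Integrate Eq. (8) over $h$ and over translations of the four points, using Eq. (7). The configuration $(0,z,z/3,2z/3)$ gives

$$J_z-J_{z/3}\prec4(J_z+2J_{2z/3}+3J_{z/3}).$$

The configuration $(0,t,u,t+u)$, with $t\ne u$, gives

$$J_t-J_u\prec2(2J_t+2J_u+J_{t+u}+J_{|t-u|}).$$

Adding these with $t=z/3$,

$$J_z-J_u\prec16\big(J_z+J_{2z/3}+J_{z/3}+J_u+J_{z/3+u}+J_{|z/3-u|}\big). \tag{9}$$

Since $\int d=0$, we have $J[d]=\ell^{-1}\int_0^\ell\!\int d(z)(J_z-J_u)\,dz\,du$. Let $z\sim a$, and let $u$ be independent and uniform on $(0,\ell)$. Each of the six subscripts on the right of Eq. (9) has a bounded density. Because $a$ is nonincreasing, this density is at most $3a(t)$ at every $t\ge2\ell$. For example, given $u$, the density of $z/3+u$ at such a point is $3a(3(t-u))\le3a(t)$.

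As $a\ge a(2\ell)$ on $(0,2\ell)$, all six densities are at most $Ca$. Hence $J[d]\prec C\varepsilon_1J[a]$, and it remains to take $\varepsilon_1$ small. □

### 3.3. Complex proposal densities

Define the norm $\|d\|_*=\sup_{z\le\ell}|d(z)|+\int(1+z^2)|d(z)|\,dz$.

**Lemma 3.** *For $\kappa>0$ there is $\varepsilon_2=\varepsilon_2(\kappa,\ell)>0$ with the following property. Let $q$ be unimodal, and let $p$ be a PDF with $p\ge\kappa$ on $(0,2\ell)$. If $d$ is complex, $\int d=0$ and $\|d\|_*\le\varepsilon_2$, then $\|M[p+d]\|\le1$ on complex $L^2(q)$.*

**Proof.** Constants here depend on $\kappa$ and $\ell$. Put

$$\mathcal D_z(v)=\langle v,(I-M_z)v\rangle=\tfrac12\int\min\{q(x),q(x+z)\}\,|v(x+z)-v(x)|^2dx,$$

and let $\mathcal D=\int p(z)\mathcal D_z\,dz$ and $\mathcal D_*=\int_0^\ell\mathcal D_u\,du\le\mathcal D/\kappa$.

By unimodality, $q\ge\min\{q(x),q(x')\}$ between $x$ and $x'$. Therefore $\sqrt{\mathcal D_z}$ is subadditive in $z$. For $t\in[\ell/2,\ell]$, averaging $\mathcal D_t\le2\mathcal D_u+2\mathcal D_{t-u}$ over $u\in(0,t)$ gives

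$$\mathcal D_t\le(8/\ell)\,\mathcal D_*. \tag{10}$$

Splitting a longer step into $\lceil z/\ell\rceil$ equal parts gives $\mathcal D_z\le Cz^2\mathcal D_*$ for $z>\ell$. Thus $\int|d|\,\mathcal D_z\,dz\le C\|d\|_*\mathcal D$. Since $M[d]=-\int d(z)(I-M_z)\,dz$, the Cauchy–Schwarz inequality yields

$$|\langle w,M[d]v\rangle|\le C\|d\|_*\sqrt{\mathcal D(w)\mathcal D(v)}. \tag{11}$$

Next, $\langle v,(I+M_z)v\rangle=\frac12\int|v(x)+v(x')|^2dJ_z$. Consider the points $x,x+u,x+2u$, with $x$ inside. The integrals of $|v(\cdot)+v(\cdot')|^2$ against $e_h$ for the three pairs add up to at least $|v(x)|^2$. Indeed, if another point is not inside, one pair already gives $2|v(x)|^2$. If all are inside, write $2v_1=(v_1+v_2)+(v_1+v_3)-(v_2+v_3)$ for the three values of $v$. By Eq. (7), $2(I+M_u)+(I+M_{2u})\ge\frac12I$. Integrating over $u\in(0,\ell)$,

$$I+M[p]\ge cI. \tag{12}$$

Eq. (12) gives $\|M[p]v\|^2\le\|v\|^2-c\,\mathcal D(v)$. Apply Eq. (11) with $w=M[p]v$, for which $\mathcal D(w)\le\mathcal D(v)$, and with $w=M[d]v$, for which $\mathcal D(w)\le2\|w\|^2$. This gives

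$$\|M[p+d]v\|^2\le\|v\|^2-\big(c-C\|d\|_*-C\|d\|_*^2\big)\mathcal D(v),$$

which is at most $\|v\|^2$ when $\|d\|_*$ is small. □

### 3.4. Proof of Proposition 1

Put $w=1+b/a$ where $a>0$. Elsewhere $b=0$ as well, and we put $w=1$. For $\zeta\in\mathbb C$ define

$$d_\zeta=\zeta\,(b-a)\,w^{\zeta-1},\qquad p_\zeta=\frac{a+d_\zeta}{1+\int d_\zeta}.$$

Then $p_0=a$, $p_1=b$ and $|d_\zeta|\le|\zeta|\,a\,w^{\operatorname{Re}\zeta}$.

Monotonicity and the moment assumption give $b(z)\le Cz^{-3-\alpha}$ for some $\alpha>0$. For $\eta\in(0,1)$,

$$a\,w^{1+\eta}\le C\big(a+b+b(b/a)^\eta\big)\le C\big(a+b+b^{\,1-\eta(1/\vartheta-1)}\big).$$

For small $\eta$ this is integrable against $1+z^2$. Also, $w$ is bounded on $(0,\ell]$. Hence $\zeta\mapsto d_\zeta$ is holomorphic in the norm $\|\cdot\|_*$ on $\operatorname{Re}\zeta<1+\eta$.

For $\zeta\in[0,1]$, the function $a+d_\zeta$ is a pointwise convex combination of $a$ and $b$. So $p_\zeta$ is a PDF, and $p_\zeta\ge\min(a,b)/2\ge\kappa>0$ on $(0,2\ell)$. By continuity and Lemma 3, there is a connected open neighborhood $\Omega$ of $[0,1]$ on which $p_\zeta$ is holomorphic and $\|M[p_\zeta]\|\le1$ for every unimodal component.

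Norms multiply under tensor products. Therefore

$$\varphi(\zeta)=\Big\langle f,\bigotimes_jM_j[p_\zeta]\,g\Big\rangle$$

is holomorphic on $\Omega$, with $|\varphi|\le1$.

If $\operatorname{Re}\zeta\le0$ and $|\zeta|\le\frac12$, then $|d_\zeta|\le|\zeta|a$, so $|p_\zeta-a|\le4|\zeta|a$. Lemmas 1 and 2 now give $|\varphi|\le\varphi(0)^{1/3}$ on a small closed disc in $\Omega$ to the left of the origin. Both the disc and $\Omega$ depend only on $a$ and $b$.

The two-constants theorem [13] states that a holomorphic function bounded by $1$ on $\Omega$, and by $\beta$ on the disc, has modulus at most $\beta^{\omega_0}$ at the point $1$. Here $\omega_0\in(0,1]$ depends only on $\Omega$ and the disc. Thus $\varphi(1)\le\varphi(0)^{\omega_0/3}$, which is Eq. (6). □

### 3.5. Other component kernels

The same argument covers discrete or multimodal parameters when the kernels hold with positive probability.

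**Proposition 2.** *Let $q_j$ be arbitrary probability measures on $\mathbb R$. Let $A_j,B_j$ be $q_j$-reversible kernels that stay in place with probability at least $\kappa>0$ from every state. Suppose that $B_j\le C_0A_j$ off the diagonal, and that the Dirichlet form of $A_j$ is at most $C_0$ times that of $B_j$. Then Eq. (6) holds with $\bigotimes A_j$ and $\bigotimes B_j$ in place of $M_a$ and $M_b$, and $\omega$ depends only on $\kappa$ and $C_0$.*

**Proof.** Let $D'$ be the off-diagonal part of the difference $J_B-J_A$ of the stationary joint laws of one component. Then $J_B-J_A=-2\int W_{(x,x',x,x')}\,dD'(x,x')$. The off-diagonal bound and the holding probability give $J_B-J_A\prec CJ_A$. So Lemma 1 applies to $A_j+\zeta(B_j-A_j)$ for small $|\zeta|$.

For $\zeta\in[0,1]$ these kernels satisfy Eq. (12), and their Dirichlet forms are comparable with those of $A_j$ and $B_j$. The last step in the proof of Lemma 3 then shows that they are contractions for $\zeta$ in a fixed neighborhood of $[0,1]$. Apply the two-constants theorem as before. □

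## 4. Statistical properties of the estimators

### 4.1. Conditional probability estimator

For a stationary chain in $F$ and a set $S\subset F$, define the flow and the Dirichlet form by

$$Q(S)=P(\theta^{(1)}\in S,\ \theta^{(2)}\notin S),\qquad \mathcal E(g)=\tfrac12E\big[g(\theta^{(1)})-g(\theta^{(2)})\big]^2.$$

If $g$ takes values in an interval of length one, then $\int Q(\{g>t\})\,dt=\frac12E|g(\theta^{(1)})-g(\theta^{(2)})|$. Consequently

$$\mathcal E(g)\le\int Q(\{g>t\})\,dt\le\mathcal E(g)^{1/2}. \tag{13}$$

Let $\Phi_T(x)=T^{-2}\sum_{k,l=1}^Tx^{|k-l|}$. For $x\in[-1,1]$,

$$0\le\Phi_T(x)\le1,\qquad1-\Phi_T(x)\le T(1-x),\qquad(1-x)\Phi_T(x)\le3/T.$$

The last bound follows from $(1-x)\Phi_T(x)=(1+x)/T-2x(1-x^T)/(T^2(1-x))$.

Put $f=I_{F'}-\pi(F')$, so that $\|f\|\le\frac12$ in $L^2(\pi)$, and put $g=\Phi_T(\Pi)f$. Since $\Phi_T(\Pi)$ is a Markov operator, $g$ has mean zero and takes values in an interval of length one. The spectral theorem gives

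$$V(T)=\langle f,g\rangle,\qquad\|g\|^2\le V(T),\qquad\mathcal E(g)\le1/T. \tag{14}$$

**Proof of (i) ⇒ (ii).** Take $\lambda$ to be the constant in Eq. (4), and replace $a$ by the type $a(\cdot/\lambda)/\lambda$. Proposition 1 then applies. Using it with $I_S/\sqrt{P(F)}$ and $I_{F\setminus S}/\sqrt{P(F)}$ gives

$$Q_b(S)\le Q_a(S)^\omega\qquad\text{for every }S\subset F. \tag{15}$$

Let $g=\Phi_{T'}(\Pi_a)f$. By Eqs. (13)–(15) and Jensen's inequality,

$$\mathcal E_b(g)\le\mathcal E_a(g)^{\omega/2}\le T'^{-\omega/2}.$$

Write $\Phi=\Phi_T(\Pi_b)$, $V_a=V_a(T')$ and $V_b=V_b(T)$. Both $\Phi$ and $I-\Phi$ are positive semidefinite and at most $I$. The Cauchy–Schwarz inequality for each of them gives

$$V_a=\langle f,\Phi g\rangle+\langle f,(I-\Phi)g\rangle\le\sqrt{V_aV_b}+\tfrac12\sqrt{T\,\mathcal E_b(g)}.$$

As $\sqrt{V_aV_b}\le(V_a+V_b)/2$, it follows that $V_a\le V_b+T^{1/2}T'^{-\omega/4}$. This is Eq. (5) with $K=4/\omega$. □

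### 4.2. Failure probability estimator

Consider subset simulation with regions fixed in advance and one chain per level. The first level uses independent samples from $q$. At each level, $\tilde P_i$ is the fraction of the samples that lie in $F_i$. One of these samples, chosen uniformly, is the seed of the next chain. The output is $\tilde P_F=\prod\tilde P_i$, or zero if some level produces no seed.

Let $\delta_i$ be the coefficient of variation that $\tilde P_i$ would have if its chain were stationary.

**Proposition 3.** *For $\varepsilon\in(0,1)$,*
$$P\big(|\tilde P_F/P_F-1|>\varepsilon\big)\le\frac3\varepsilon\sum_{i=1}^m\delta_i.$$

**Proof.** Suppose the chain in $F_{i-1}$ is stationary. For $S\subset F_i$, let $\tilde P(S)$ be the fraction of its samples in $S$. The new seed lies in $S$ with probability $E[\tilde P(S)/\tilde P_i]$, where $0/0=0$, while $q(S\mid F_i)=E[\tilde P(S)]/P_i$. These differ by at most $E|\tilde P_i/P_i-1|\le\delta_i$.

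The run can therefore be coupled with one in which every chain is stationary, so that the two agree except with probability $\sum\delta_i$. In the stationary run, Markov's inequality gives $\sum|\tilde P_i/P_i-1|\le\varepsilon/2$ except with probability $2\sum\delta_i/\varepsilon$. On that event the relative error of the product is at most $\varepsilon$. □

Theorem 1 thus applies to the whole procedure. Suppose that $a$ matches $b$, that all $P_i\ge p_0$, and that type $b$ gives all $\delta_i\le\delta<1$ with chains of length $T$. Then type $a$ gives all $\delta_i\le\sqrt2\,\delta$ with chains of length $\lceil(T/(p_0\delta)^2)^K\rceil$, and Proposition 3 bounds its error.

## 5. Necessity of the tail condition

The problems below force many components to cross a gap, and they penalize any increase of the spreads through the acceptance rate.

Let $R$ be large, with $b(4R)>0$. Put $L=\lceil\log(1/b(4R))\rceil$ and let $n$ be an odd integer in $[RL,RL+2]$. Take independent Gaussian parameters with mean zero and standard deviation $B\ge2R$. These are standard Gaussian after rescaling. Define

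$$G=[-2R,-R]\cup[R,2R],\qquad F=G^n,\qquad F'=F\cap\Big\{\sum_j\sigma_j>0\Big\},$$

where $\sigma_j=\operatorname{sign}\theta_j$. Under $\pi$ the components are independent and the $\sigma_j$ are fair signs. The density of each component varies by a factor of at most two on $G$.

Let $\bar a(z)=\int_z^\infty a$, and fix $\ell$ with $a(2\ell)>0$.

**Proposition 4.** *For these problems $N_b(0.01)\le e^{CL}$, uniformly in $B\ge 2R$. If $1\le\lambda\le R/\ell$ and $B$ is sufficiently large, then*

$$N_a(0.02)\ge\frac1{400\varrho},\qquad\varrho=\max\{\bar a(2R/\lambda),\ e^{-c\lambda L}\}.$$

**Proof.** *Upper bound.* Use type $b$ with unit spreads. Let $\alpha(x)$ be the probability that a candidate component generated from $x\in G$ lies in $G$. For large $R$ we have $\alpha\ge\frac14$. Since $1-\alpha(x)\le P(Z\ge\operatorname{dist}(x,\partial G))$ and $Z$ has finite mean, $E_\pi\log(1/\alpha(\theta_j))\le C/R$. By Markov's inequality,

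$$A(\theta):=\prod_j\alpha(\theta_j)\ge e^{-CL}$$

outside a set of $\pi$-probability $10^{-4}$.

Conditionally on acceptance in Step 2, the components move independently. The resulting product chain is reversible with respect to the measure $A\,d\pi$. Each of its component kernels dominates $b(4R)/4$ times Lebesgue measure on $G$, which has mass at least $e^{-L}$. By Doeblin's condition, each component has absolute spectral gap at least $e^{-L}$, and hence so does the product. Therefore

$$\mathcal E_b(g)\ge e^{-L}\min_t\int(g-t)^2A\,d\pi.$$

For $g$ as in Eq. (14), this gives $\|g\|^2\le e^{CL}/T+10^{-4}$. Since $V_b(T)\le\|g\|/2$, some $T\le e^{CL}$ has $V_b(T)\le0.01$.

*Lower bound.* Consider type $a$ with arbitrary spreads. Under $\pi$, let $\alpha_j$ be the probability that the $j$th candidate component lies in $G$. Let $\rho_j$ be the probability that it lies in $G$ and has changed sign. Then

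$$\mathcal E_a(\sigma_j)=2\rho_j\prod_{k\ne j}\alpha_k.$$

Put $B'=(B-2R)/(2\ell)$, and call $j$ *intermediate* if $\lambda\le s_j\le B'$. Suppose that such a component is within $\ell\lambda$ of an outer end of $G$, and proposes an outward step with $Z_j\in[\ell,2\ell]$. The proposal leaves $G$, stays in $[-B,B]$, and passes Step 1 with probability at least $e^{-1/2}$. Hence $\alpha_j\le1-c\lambda/R$.

If $s_j<\lambda$, then $\rho_j\le\bar a(2R/\lambda)$. If $s_j>B'$, then $\rho_j\le R\sup a/B'$, which is at most $e^{-c\lambda L}$ for large $B$.

Let $\mathcal J$ consist of all indices if more than half are intermediate, and of the other indices otherwise. In either case $|\mathcal J|\ge n/2$, and $\mathcal E_a(\sigma_j)\le2\varrho$ for $j\in\mathcal J$.

Put $\psi=|\mathcal J|^{-1/2}\sum_{j\in\mathcal J}\sigma_j$, so that $\|\psi\|=1$. The cross terms in $\mathcal E_a(\psi)$ vanish, by independence and reversibility of the components in Step 1. Thus $\mathcal E_a(\psi)\le2\varrho$, and for $k\le T$,

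$$E[\psi(\theta^{(k)})-\psi(\theta^{(1)})]^2\le4T\varrho.$$

Let $h=2I_{F'}-1$, and let $\bar h$ be its average along the chain. The second and fourth moments of $\sum\sigma_j$ give $E|\sum\sigma_j|\ge\sqrt{n/3}$, so $E_\pi[h\psi]\ge1/\sqrt6$. Consequently

$$2\sqrt{V_a(T)}\ge E[\bar h\,\psi(\theta^{(1)})]\ge1/\sqrt6-2\sqrt{T\varrho}.$$

If $T\varrho\le1/400$, this gives $V_a(T)>0.02$. □

**Proof of (iii) ⇒ (i).** Statement (iii) and Proposition 4 give $\varrho\ge e^{-C_1L}$ for all large $R$ with $b(4R)>0$, where $C_1$ does not depend on $\lambda$. Fix $\lambda\ge1$ with $c\lambda>C_1$. Then

$$\bar a(2R/\lambda)\ge e^{-C_1L}\ge c\,b(4R)^{C_1}.$$

Also $\bar a(z)\le\sqrt{a(z)}\int\sqrt a$, and the integral is finite because $a(z)\le Cz^{-3}$. Hence $a(z/(2\lambda))\ge c\,b(z)^{2C_1}$ for all large $z$. Since $a$ is bounded below near zero, enlarging the constant gives Eq. (4) for all $z$. □

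For example, let $b$ be a Student type and let $a$ be uniform on $(0,1)$. Taking $\ell=1/3$ and $\lambda=2R$ in Proposition 4 gives

$$N_b(0.01)\le n^C,\qquad N_a(0.02)\ge c\,e^{cn}.$$

The separation holds even when each uniform spread is tuned separately.

## 6. Efficiency for convex failure regions

Theorem 1 compares types. The next result bounds the cost itself.

**Theorem 2.** *Let the $q_j$ be log-concave with unit variance, and let $Y$ be concave and 1-Lipschitz on $\mathbb R^n$. Let $F=\{Y>y^*\}$, and suppose that $P(Y>y^*+1)\ge e^{-\Lambda}$ with $\Lambda\ge1$. Let $F_i=\{Y>y_i\}$ be fixed in advance, with all $P_i\ge p_0$ and with $P_i\le\frac12$ for $i<m$.*

*For every type $a$ and $\varepsilon\in(0,1)$, the procedure of Section 4.2, with common spread $s=c\,\varepsilon^4\Lambda^{-7}$, attains relative error $\varepsilon$ with probability at least $0.9$ using at most $C\Lambda^{21}\varepsilon^{-12}$ system analyses. The constants depend only on $a$ and $p_0$.*

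**Proof.** Fix a level $y\le y^*$ and let $\pi=q(\cdot\mid Y>y)$. For $\tau\in(0,1]$ put $F^-=\{Y>y+\tau\}$.

The function $\log P(Y>y)$ is concave in $y$ by Prékopa's theorem [14]. Its slope on $[y,y+\tau]$ is at least its slope on $[y^*,y^*+1]$, so

$$\pi(F^-)\ge1-\Lambda\tau. \tag{16}$$

Each $q_j$ satisfies a Poincaré inequality with an absolute constant [15], and hence so does $q$. Thus 1-Lipschitz functions have exponential tails under $q$, with absolute constants [16]. As $P(F^-)\ge e^{-\Lambda}$, their mean deviations under $q(\cdot\mid F^-)$ are at most $C\Lambda$.

Milman's theorem [17] states that, for a log-concave measure, the supremum of these mean deviations bounds the constant in the $L^1$ Poincaré inequality, up to an absolute factor. Therefore, for bounded $u$ with an integrable weak gradient,

$$\min_t\int_{F^-}|u-t|\,d\pi\le C\Lambda\int_{F^-}|\nabla u|\,d\pi. \tag{17}$$

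Let $S\subset\{Y>y\}$, and put $\chi=\min\{1,(Y-y)_+/\tau\}$ and $v=\chi I_S$. Let $\mathcal E^0(v)=\langle v,(I-M_a)v\rangle$ in $L^2(q)$. Except for moves between $S$ and $\{Y>y\}\setminus S$, the increments of $v$ are no larger in modulus than those of $\chi$. By Eq. (16) and Eq. (A1) of the Appendix,

$$\mathcal E^0(v)/P(Y>y)\le X:=Q(S)+C\Lambda s^2/\tau.$$

By Eq. (A2), there is $w$ with $\int\big(|v-w|^2+s^2|\nabla w|^2\big)d\pi\le CX$. Let $u$ be $2w-\frac12$ truncated to $[0,1]$.

On $F^-$ we have $v=I_S$. There, both $u-I_S$ and $\nabla u$ vanish unless $|v-w|\ge\frac14$, and this last set has $\pi$-probability at most $CX$. The Cauchy–Schwarz inequality gives $\int_{F^-}|\nabla u|\,d\pi\le CX/s$. With Eqs. (16) and (17),

$$\min\{\pi(S),1-\pi(S)\}\le\Lambda\tau+C\Lambda X/s.$$

Choose $\tau=\sqrt{\Lambda s}$, and integrate this bound over the level sets $S=\{g>t\}$ of the function $g$ in Eq. (14). Using Eq. (13),

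$$V_a(T)\le\min_t\int|g-t|\,d\pi\le C\Big(\Lambda^{3/2}\sqrt s+\frac{\Lambda}{s\sqrt T}\Big).$$

There are $m\le3\Lambda$ levels. Take $s=c\varepsilon^4\Lambda^{-7}$ with $c$ small, and then $T=\lceil C\Lambda^{20}\varepsilon^{-12}\rceil$ with $C$ large. Every $\delta_i$, including that of the first level, is then at most $\varepsilon/(30m)$. Proposition 3 completes the proof. □

When $P(Y>y^*+1)$ is at least a fixed power of $P_F$, this is a cost law of the form $|\log P_F|^r$ proposed in [1], with a constant independent of $n$. The exponent obtained here is much larger than the value $r\le3$ suggested there, and it has not been optimized.

## 7. Conclusions

For unimodal independent parameters and the proposals considered here, the type affects the efficiency of the modified Metropolis algorithm only through its logarithmic tail, up to a fixed power in the number of samples. This holds in every dimension and for every failure region. It supports the observation in [1] among types with comparable tails, and it shows that the observation fails between different tail classes. Student proposals are never worse than any other type by more than a fixed power, while uniform proposals can be exponentially worse.

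The exponent $K$ has not been computed and may be large, so the theorem does not rank types on problems where they differ by modest factors. The separating problems are constructed for the purpose and have very small probability. The statements about $\tilde P_F$ assume fixed levels and one chain per level. Sharp exponents and adaptively chosen levels remain open.

## Appendix A

This appendix proves the two estimates used in Section 6. Let the $q_j$ be log-concave with unit variance. Fix $\ell$ with $a(2\ell)>0$, and let the common spread satisfy $s\ell\le\frac14$. Norms are taken in $L^2(q)$. For Lipschitz $\chi$ and for $v\in L^2(q)$,

$$\mathcal E^0(\chi)\le Cs^2\|\nabla\chi\|^2, \tag{A1}$$

$$\min_w\big(\|v-w\|^2+s^2\|\nabla w\|^2\big)\le C\,\mathcal E^0(v). \tag{A2}$$

Write $M_a=\bigotimes M_j$.

**Proof of Eq. (A1).** The operators $M_j$ commute and have spectra in $[-1,1]$, so $I-M_a\le\sum(I-M_j)$. In one component, unimodality and the Cauchy–Schwarz inequality give $\mathcal D_z(\chi)\le\frac12z^2\int|\chi'|^2q_j$. Integrate over the step length $z=sZ$ and sum over $j$. □

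**Proof of Eq. (A2).** First consider one component. We have $\sup q_j\le1$ [18]. Let $I_0=\{q_j\ge\frac12\sup q_j\}$. By log-concavity, the set $\{q_j\ge2^{-k}\sup q_j\}$ has length at most $k|I_0|$. Therefore $1\le\sum_{k\ge1}2^{1-k}k|I_0|=4|I_0|$.

After translating, and rescaling so that the spread is one, we may thus assume that $q_j\ge\frac12\sup q_j$ on $(0,\ell)$. Let $w(x)$ be the average of $v$ over the window

- $[x,x+\ell]$ if $x<0$,
- $[0,\ell]$ if $0\le x\le\ell$,
- $[x-\ell,x]$ if $x>\ell$.

On the window of $x$ we have $q_j\ge q_j(x)/2$. Hence $\|v-w\|^2\le C\mathcal D_*(v)$. The derivative $w'$ is either zero or a difference quotient of $v$ across the window, so $\|w'\|^2\le C\mathcal D_\ell(v)\le C\mathcal D_*(v)$ by Eq. (10). This proves Eq. (A2) for $n=1$.

Return to the original scale, and let $\Gamma_j\ge0$ be the self-adjoint operator of the form $s^2\int|w'|^2q_j$. The one-dimensional minimum in Eq. (A2) equals $\langle v,\Gamma_j(I+\Gamma_j)^{-1}v\rangle$. Eq. (12) gives $I-|M_j|\ge c(I-M_j)$. So, for some $c\in(0,1]$,

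$$0\le|M_j|\le I-c\,\Gamma_j(I+\Gamma_j)^{-1}.$$

Tensor products preserve the order of positive operators. With $\Gamma=\sum\Gamma_j$,

$$M_a\le\bigotimes_j|M_j|\le\bigotimes_j\big(I-c\,\Gamma_j(I+\Gamma_j)^{-1}\big)\le I-\tfrac c2\,\Gamma(I+\Gamma)^{-1}.$$

The last step uses $\sum\gamma_j/(1+\gamma_j)\ge\gamma/(1+\gamma)$ for $\gamma_j\ge0$ and $\gamma=\sum\gamma_j$. The left side of Eq. (A2) equals $\langle v,\Gamma(I+\Gamma)^{-1}v\rangle$, and the result follows. □

## References

[1] Au SK, Beck JL. Estimation of small failure probabilities in high dimensions by subset simulation. Probab Eng Mech 2001;16:263–77.

[2] Zuev KM, Beck JL, Au SK, Katafygiotis LS. Bayesian post-processor and other enhancements of subset simulation for estimating failure probabilities in high dimensions. Comput Struct 2012;92–93:283–96.

[3] Papaioannou I, Betz W, Zwirglmaier K, Straub D. MCMC algorithms for subset simulation. Probab Eng Mech 2015;41:89–103.

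[4] Au SK, Patelli E. Rare event simulation in finite-infinite dimensional space. Reliab Eng Syst Saf 2016;148:67–77.

[5] Hairer M, Stuart AM, Vollmer SJ. Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. Ann Appl Probab 2014;24:2455–90.

[6] Vollmer SJ. Dimension-independent MCMC sampling for inverse problems with non-Gaussian priors. SIAM/ASA J Uncertain Quantif 2015;3:535–61.

[7] Peskun PH. Optimum Monte-Carlo sampling using Markov chains. Biometrika 1973;60:607–12.

[8] Mossel E, Oleszkiewicz K, Sen A. On reverse hypercontractivity. Geom Funct Anal 2013;23:1062–97.

[9] Sağlam M. Near log-convexity of measured heat in (discrete) time and consequences. In: Proceedings of FOCS 2018. arXiv:1808.06717.

[10] Bonami A. Étude des coefficients de Fourier des fonctions de $L^p(G)$. Ann Inst Fourier 1970;20:335–402.

[11] Hązła J, Holenstein T, Mossel E. Product space models of correlation: between noise stability and additive combinatorics. Discrete Analysis 2018. arXiv:1509.06191.

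[12] Stein EM. Interpolation of linear operators. Trans Amer Math Soc 1956;83:482–92.

[13] Ransford T. Potential theory in the complex plane. Cambridge: Cambridge University Press, 1995.

[14] Prékopa A. On logarithmic concave measures and functions. Acta Sci Math (Szeged) 1973;34:335–43.

[15] Bobkov SG. Isoperimetric and analytic inequalities for log-concave probability measures. Ann Probab 1999;27:1903–21.

[16] Gromov M, Milman VD. A topological application of the isoperimetric inequality. Amer J Math 1983;105:843–54.

[17] Milman E. On the role of convexity in isoperimetry, spectral gap and concentration. Invent Math 2009;177:1–43.

[18] Lovász L, Vempala S. The geometry of logconcave functions and sampling algorithms. Random Struct Algorithms 2007;30:307–58.
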